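\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\P{\mathcal P}\def\H{\mathcal H}\def\M{\mathcal M}\def\L{\mathcal L}
\def\E{\mathbb E}\def\R{\mathbb R}\def\C{\mathbb C}
\def\X{\bm X}\def\Y{\bm Y}\def\Z{\bm Z}
\def\im{\operatorname{Im}}\def\re{\operatorname{Re}}
\def\mse{\operatorname{MSE}}\def\rank{\operatorname{rank}}\def\supp{\operatorname{supp}}
\newcommand{\norm}[1]{\|#1\|}

\title{Least favorable spectra and the worst-case mean squared error of the truncated singular value decomposition at proportional rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
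\maketitle

\begin{abstract}
The truncated singular value decomposition (TSVD) is the standard estimator of a low-rank matrix observed in noise. Its worst-case mean squared error (MSE) is known in the large-matrix limit when the rank stays fixed, because the components of the signal then do not interact. This paper determines the limit when the rank is proportional to the dimensions. We consider real $m\times n$ matrices of rank at most $r$, i.i.d.\ centered noise of finite variance, and truncation at any order $k\ge r$, where $n/m\to\beta\le1$, $r/m\to\rho>0$ and $k/m\to\kappa<\beta$. First, we express the limiting MSE as a functional of the spectrum of the signal, with no assumption on signal strength or on a singular value gap. Second, as our main result, we prove that this functional is maximized by a flat spectrum: a matrix with $r$ equal singular values is asymptotically least favorable. The same is true for singular value hard thresholding at every fixed threshold. Third, we evaluate the MSE of a flat spectrum in closed form, so that the worst-case MSE is a maximum over a single real variable. Finally, we show that the second-order approximation of Vu, Chunikhina and Raich is asymptotically exact under a separation condition, and we recover the fixed-rank constant of Gavish and Donoho as $\rho\to0$.
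\end{abstract}

\section{Introduction}

Given a noisy observation $\Y=\X+\bm\Delta$ of an $m\times n$ matrix $\X$ of rank at most $r$, the usual estimate of $\X$ keeps the leading terms of the singular value decomposition of $\Y$. One keeps either a prescribed number of terms, which gives the truncated singular value decomposition (TSVD), or the terms above a prescribed level, which gives hard thresholding. Both rules underlie principal component analysis, subspace methods in signal processing and image denoising. Since $\X$ is unknown, a performance guarantee has to cover every admissible signal. This paper asks how large the mean squared error (MSE) of these rules can be, and which signal makes it largest.

One line of work on this question uses perturbation theory, starting from the inequalities of Weyl \cite{weyl}, Mirsky \cite{mirsky} and Wedin \cite{wedin}. Luo, Han and Zhang \cite{lhz} bounded the error of the TSVD by a constant multiple of the norm of the rank-$r$ part of $\bm\Delta$, with no gap assumption. Vu, Chunikhina and Raich \cite{vcr} expanded the TSVD about a rank-$r$ matrix and bounded the remainder for perturbations of any size. For Gaussian noise of variance $\sigma^2$ they obtained the second-order approximation
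\begin{equation}\label{eq:vcr}
\sigma^2r(m+n-r)+3\sigma^4(m-r)(n-r)\norm{\X^\dagger}_F^2
\end{equation}
to the MSE, as well as an upper bound. Neither locates the worst case. The expression (\ref{eq:vcr}) diverges as the signal weakens, and for weak signals the upper bound is more than $23$ times the MSE of $\Y$ itself. The authors attributed the looseness of the bound to its treatment of the noise as adversarial, and they proposed bounds for random noise as a direction for research.

A second line of work uses random matrix theory. When $r$ is fixed and $m,n\to\infty$, the loss is a sum of $r$ terms, each depending on one singular value of $\X$; see Shabalin and Nobel \cite{sn} and Nadakuditi \cite{nad}. Gavish and Donoho \cite{gd} maximized these terms one at a time. For square matrices they found the worst-case values $5nr\sigma^2$ for the TSVD and $3nr\sigma^2$ for hard thresholding at the optimal level $(4/\sqrt3)\sigma\sqrt n$. When $r$ is proportional to $n$, the components interact and the loss is no longer a sum. In this regime Donoho and Gavish \cite{dg} found the minimax risk of \emph{soft} thresholding, by showing that the least favorable matrix has its nonzero singular values at infinity. That conclusion fails for the TSVD of order $r$, as (\ref{eq:vcr}) already suggests. For a \emph{given} spectrum of proportional rank, the overlaps between noisy and clean singular vectors have been computed in \cite{babp,troiani,lmg}, with \cite{lmg} treating equal singular values in detail. These works are concerned with optimal estimators for the given spectrum. We are not aware of a result that identifies the least favorable spectrum, or the worst-case MSE, of the TSVD or of hard thresholding at proportional rank.

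In this paper, we determine both in the large-matrix limit, for i.i.d.\ centered noise of finite variance and any truncation order $k\ge r$. First, we write the limiting MSE as a functional of the distribution of the singular values of $\X$. This step follows known lines, but it must allow for singular values that escape to infinity. Second, we solve the resulting nonlinear maximization over all distributions and show that a point mass is optimal. The key is to describe each singular value by an angle in the complex plane. In this variable the first variation of the MSE is built from translates of the concave function $\theta\cot\theta$, and it cannot be maximal at both ends of a nontrivial support. Third, we give the MSE of a flat spectrum in closed form. Finally, we relate the result to (\ref{eq:vcr}) and to the fixed-rank theory.

\section{Notation and definitions}

We write $\norm{\cdot}_F$ and $\norm{\cdot}_2$ for the Frobenius and spectral norms, $\sigma_1(\cdot)\ge\sigma_2(\cdot)\ge\cdots$ for singular values, and $\C_+$ for the open upper half-plane. Matrices are real and $m\ge n$. The observation is $\Y=\X+\bm\Delta$, where $\X$ is deterministic and $\rank\X\le r$. The entries of $\bm\Delta/\sigma$ are i.i.d.\ with a fixed law of mean $0$ and variance $1$.

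\begin{definition}
Let $\Y=\sum_i\sigma_i(\Y)\bm u_i\bm v_i^T$ be a singular value decomposition. The $k$-TSVD and the hard thresholding estimator at level $t>0$ are
\[
\P_k(\Y)=\sum_{i\le k}\sigma_i(\Y)\bm u_i\bm v_i^T,\qquad
\H_t(\Y)=\sum_{i:\ \sigma_i(\Y)^2>t\sigma^2m}\sigma_i(\Y)\bm u_i\bm v_i^T .
\]
Ties may be broken in any measurable way. For either estimator $\hat{\X}$, we put
\[
\mse(\hat{\X},\X)=\frac{1}{\sigma^2m^2}\,\E\norm{\hat{\X}(\Y)-\X}_F^2 .
\]
\end{definition}

All limits are taken as $m\to\infty$ in the regime
\begin{equation}\label{eq:regime}
k\ge r,\qquad \frac nm\to\beta,\qquad\frac rm\to\rho,\qquad\frac km\to\kappa,\qquad 0<\rho\le\kappa<\beta\le1 .
\end{equation}
The normalized MSE of $\Y$ itself tends to $\beta$. We abbreviate $a=1-\rho$, $b=\beta-\rho$ and $\gamma=1-\beta$.

\begin{definition}
The spectrum of the signal is the measure
\[
\nu_{\X}=\frac1m\sum_{i=1}^r\delta_{\sigma_i(\X)^2/(\sigma^2m)} .
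\]
Let $\M$ be the set of measures of mass $\rho$ on the compact interval $[0,\infty]$, with the weak topology. A \emph{flat spectrum} is a measure $\rho\delta_y$ with $y\in[0,\infty]$.
\end{definition}

The set $\M$ is compact, and every sequence $\nu_{\X}$ has a subsequence converging to an element of $\M$. With $\nu\in\M$ we associate the functions
\begin{equation}\label{eq:W}
g(u)=\int\frac{d\nu(x)}{u-x},\qquad p=a+ug,\qquad q=b+ug,\qquad W(u)=\frac{(u+p)(u+q)}{u},
\end{equation}
where an atom at $\infty$ contributes nothing to $g$.

\section{Preliminaries}

We use two classical inequalities for singular values \cite{weyl,mirsky}. Weyl's inequality gives $\sigma_{r+i}(\Y)\le\sigma_i(\bm\Delta)$, and Mirsky's inequality gives $\sum_i(\sigma_i(\bm A)-\sigma_i(\bm A'))^2\le\norm{\bm A-\bm A'}_F^2$. From random matrix theory we need the following result of Dozier and Silverstein.

\begin{proposition}[{\cite[Theorem 1.1]{ds}}, in the present notation]\label{pro:ds}
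Suppose that $\nu_{\X}\to\nu\in\M$ and $\nu(\{\infty\})=0$. Then the measures
\[
\mu_m=\frac1m\sum_{i=1}^n\delta_{\sigma_i(\Y)^2/(\sigma^2m)}
\]
converge weakly, almost surely, to a nonrandom measure $\mu$. Its Stieltjes transform $B(w)=\int(w-s)^{-1}d\mu(s)$ satisfies, for $w\in\C_+$,
\begin{equation}\label{eq:ds}
B=(1-B)\Bigl(\frac bu+g(u)\Bigr),\qquad u=(1-B)\bigl(w(1-B)-\gamma\bigr).
\end{equation}
\end{proposition}

For $\X=\bm 0$ the limit is the Marchenko--Pastur law, which is supported in $[0,4]$ and has first moment $\beta$ in this normalization. A worst-case analysis must also allow arbitrarily strong signals, so we need the following extension. It is proved in Appendix~\ref{ap:aux}.

\begin{lemma}\label{lem:law}
Let $\nu\in\M$. For $w\in\C_+$, the equation $W(u)=w$ has exactly one root $u(w)\in\C_+$ with $\int x|u-x|^{-2}d\nu(x)<1$. The function
\[
B(w)=\frac{q}{u+q}\Big|_{u=u(w)}
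\]
is jointly continuous in $(w,\nu)$. It is the Stieltjes transform of an absolutely continuous measure $\mu_\nu$ on $[0,\infty)$ of mass at most $\beta$, and $\mu_\nu([0,4])\ge b$. If $\nu_{\X}\to\nu$, then $\mu_m\to\mu_\nu$ vaguely in probability.
\end{lemma}

The map $w\mapsto u(w)$ is a rectangular counterpart of the subordination map studied by Biane \cite{biane}.

\section{Mean squared error for a given spectrum}

For $\nu\in\M$ and $t>0$, define
\begin{equation}\label{eq:J}
J(t,\nu)=\beta+\int_0^t\bigl(s-2\gamma-4s\re B(s+i0)\bigr)\,d\mu_\nu(s).
\end{equation}
By Lemma~\ref{lem:law}, the equation $\mu_\nu([0,t])=\beta-\kappa$ has a solution $t\in(0,4]$. We put $J_\kappa(\nu)=J(t,\nu)$ for such a $t$. The value does not depend on the solution chosen.

\begin{theorem}\label{th:limit}
In the regime (\ref{eq:regime}), suppose that $\nu_{\X}\to\nu\in\M$. Then
\[
\mse(\P_k,\X)\to J_\kappa(\nu),\qquad \mse(\H_t,\X)\to J(t,\nu)\quad\text{for every }t>0 .
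\]
\end{theorem}

The proof is given in Appendix~\ref{ap:limit}. The limits depend neither on the singular vectors of $\X$ nor on the law of the noise.

\begin{remark}
For a bounded spectrum and Gaussian noise, (\ref{eq:J}) is what the overlap formulas of \cite{troiani,lmg} lead to. The role of Theorem~\ref{th:limit} here is to hold on the whole compact set $\M$, so that it can be maximized.
\end{remark}

\section{Worst-case mean squared error}

The functional $J_\kappa$ depends on $\nu$ through the solution of a nonlinear equation, its boundary values and one of its quantiles. There is no evident reason to exclude mixed signals, in which strong components move the cutoff while weak ones sit near it. Our main result shows that such signals are never worse than the worst flat one.

\begin{theorem}\label{th:main}
In the regime (\ref{eq:regime}), for i.i.d.\ centered noise of finite variance and every $t>0$,
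\begin{align}
\lim_{m\to\infty}\ \sup_{\rank\X\le r}\mse(\P_k,\X)&=\max_{y\in[0,\infty]}J_\kappa(\rho\delta_y),\label{eq:main1}\\
\lim_{m\to\infty}\ \sup_{\rank\X\le r}\mse(\H_t,\X)&=\max_{y\in[0,\infty]}J(t,\rho\delta_y).\label{eq:main2}
\end{align}
In either case, let $y^*$ be a maximizer. Then the limit is attained by every sequence of matrices whose $r$ leading singular values all equal $\sigma\sqrt{my_m}$, where $y_m\to y^*$.
\end{theorem}

The proof is given in Appendix~\ref{ap:main}. The right-hand sides are explicit, as the next theorem shows.

\begin{theorem}\label{th:flat}
Let $\nu=\rho\delta_y$ with $0<y<\infty$, so that $g=\rho/(u-y)$, and let $t>0$. Let $\zeta$ be the limit, as $\epsilon\to0^+$, of the unique root $u\in\C_+$ with $|u-y|^2>\rho y$ of the quartic equation $W(u)=t+i\epsilon$. Put $\theta_0=\pi-\arg\zeta$ and $\theta_y=\pi-\arg(\zeta-y)$, both in $[0,\pi]$. Put also $C=pq/u$ and
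\[
\Phi=\frac{(p+q)^2}{4}+\frac{(p+q)C-C^2}{2}+\frac{1+\beta}{2}\,u+(\rho y-3ab)g-\frac32(1+\beta-\rho)yg^2-y^2g^3 .
\]
Then
\begin{align}
\pi\,\mu_\nu([0,t])&=b\theta_0+\rho\theta_y-\im C(\zeta)+\gamma\arg\bigl(1+q(\zeta)/\zeta\bigr),\label{eq:flatM}\\
\pi\,J(t,\nu)&=\pi\beta+ab\Bigl(\frac{3\rho}y-1\Bigr)\theta_0+\rho\Bigl(y-1-\beta+\rho-\frac{3ab}y\Bigr)\theta_y-\im\Phi(\zeta),\label{eq:flatJ}
\end{align}
where the argument in (\ref{eq:flatM}) is the limit of the branch with values in $(-\pi,0)$.
\end{theorem}

The proof is given in Appendix~\ref{ap:flat}. The endpoints $y=0$ and $y=\infty$ are obtained by continuity.

\begin{remark}
By (\ref{eq:main2}), the best asymptotic worst-case MSE achievable with a fixed hard threshold is $\inf_{t>0}\max_yJ(t,\rho\delta_y)$, a problem in two real variables. This is the hard thresholding counterpart of the minimax risk in \cite{dg}. It extends the tuning problem of \cite{gd} to proportional rank.
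\end{remark}

\begin{remark}
The condition $k\ge r$ is needed. If $k<r$, one component of the signal can be made arbitrarily large and still be discarded, so the worst-case MSE is infinite.
\end{remark}

\section{An application to the second-order approximation}

In this section we truncate at the true rank, so $\kappa=\rho$, and we denote the worst-case MSE (\ref{eq:main1}) by $R(\rho,\beta)$. For $u\notin\supp\nu$, let
\begin{equation}\label{eq:I}
I_j=\int\frac{x^j\,d\nu(x)}{|u-x|^2}\quad(j=0,1),\qquad\tilde a=a+|u|^2I_0,\qquad\tilde b=b+|u|^2I_0 .
\end{equation}
We call $u_0>0$ a \emph{separating point} if $u_0\notin\supp\nu$ and $u_0(1-I_1)>(\tilde a\tilde b)^{1/2}$ at $u=u_0$.

\begin{corollary}\label{cor:gap}
If there is a separating point below the support of $\nu$, then
\begin{equation}\label{eq:gap}
J_\rho(\nu)=\rho(1+\beta-\rho)+3(1-\rho)(\beta-\rho)\int\frac{d\nu(x)}x .
\end{equation}
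\end{corollary}

The right-hand side is the normalized form of (\ref{eq:vcr}). Thus the second-order approximation is asymptotically exact on a range of signal strengths, and not only as the noise vanishes. For $\nu=\rho\delta_y$ with $y$ large, $u_0=2$ is a separating point, and (\ref{eq:gap}) strictly decreases in $y$. Hence, when $\kappa=\rho$, every maximizer $y^*$ in (\ref{eq:main1}) is finite, in contrast with soft thresholding.

\begin{corollary}\label{cor:small}
For fixed $\beta\in(0,1]$, we have $R(\rho,\beta)/\rho\to1+\beta+3\sqrt\beta$ as $\rho\to0$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{ap:flat}. For $\beta=1$, the limit in Corollary~\ref{cor:small} is the constant $5$ of \cite{gd}.

\begin{example}
The TSVD improves on the noisy matrix by a fixed margin, uniformly over all signals of rank at most $r$ and for all large $m$, exactly when $R(\rho,\beta)<\beta$. By Corollary~\ref{cor:small}, this holds for small $\rho$. It does not always hold. For $\beta=1$ and $\nu=\rho\delta_y$, the point $u_0$ is separating when $a/u_0+\rho(u_0+y)/(u_0-y)^2<1$. This is the case for $\rho=0.9$, $y=2.25$ and $u_0=0.4$, and then (\ref{eq:gap}) gives $R(0.9,1)\ge1.002$.
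\end{example}

\section{Conclusion}

In the large-matrix limit with proportional rank and i.i.d.\ noise of finite variance, we showed that a flat spectrum is least favorable for the TSVD of every order $k\ge r$ and for hard thresholding at every fixed level. The worst-case MSE is therefore the maximum of an explicit function of one variable. We leave two questions open: (i) whether a flat spectrum is least favorable at each finite size under Gaussian noise; and (ii) whether the maximizing amplitude $y^*$ is unique.

\appendix

\section{Auxiliary lemmas}\label{ap:aux}

In the appendices we rescale so that $\sigma^2m=1$, and we write $\Z$ for the rescaled noise. By the law of large numbers, $\norm{\Z}_F^2/m\to\beta$ in $L^1$. Since $\beta$ is also the first moment of the Marchenko--Pastur law,
\begin{equation}\label{eq:ui}
\frac1m\sum_{i:\ \sigma_i(\Z)>3}\sigma_i(\Z)^2\to0\quad\text{in probability.}
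\end{equation}
In particular, any $o(m)$ of the numbers $\sigma_i(\Z)^2$ have sum $o(m)$ in probability.

\begin{lemma}\label{lem:bounds}
Let $w\in\C_+$ and $u=u(w)$, and put $C=wB^2+\gamma B$. Then $C=pq/u$ and $wB=q+C$. Moreover,
\begin{equation}\label{eq:key}
\int\frac{x+|u|}{|u-x|^2}\,d\nu(x)<1,\qquad|C|\le1,\qquad|wB|\le1+\sqrt{|w|} .
\end{equation}
\end{lemma}

\subsection{Proof of Lemmas~\ref{lem:law} and \ref{lem:bounds}}

\emph{Uniqueness.} In the notation (\ref{eq:I}) we have $ug=|u|^2I_0-uI_1$. Hence
\begin{equation}\label{eq:lin}
u+p=(1-I_1)u+\tilde a,\qquad u+q=(1-I_1)u+\tilde b,\qquad
\im W=\Bigl((1-I_1)^2-\frac{\tilde a\tilde b}{|u|^2}\Bigr)\im u .
\end{equation}
A root $u\in\C_+$ of $W(u)=w\in\C_+$ with $I_1<1$ therefore satisfies
\begin{equation}\label{eq:dom}
|u|(1-I_1)>(\tilde a\tilde b)^{1/2}\ge|u|^2I_0 .
\end{equation}
Suppose that $u_1\ne u_2$ are two such roots. Define $I_j^*$, $a^*$, $b^*$ as in (\ref{eq:I}), with $|u-x|^2$ replaced by $(u_1-x)(u_2-x)$ and $|u|^2$ by $u_1u_2$. The first two identities of (\ref{eq:lin}) hold at both roots with these common coefficients. So $W(u_1)=W(u_2)$ gives $(1-I_1^*)^2u_1u_2=a^*b^*$. By the Cauchy--Schwarz inequality,
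\[
|1-I_1^*|^2\ge(1-I_1(u_1))(1-I_1(u_2)),\qquad|a^*|^2\le\tilde a(u_1)\tilde a(u_2),\qquad|b^*|^2\le\tilde b(u_1)\tilde b(u_2).
\]
This contradicts (\ref{eq:dom}).

\emph{Convergence.} Let $\nu_{\X}\to\nu$; every $\nu\in\M$ arises in this way. Let $B_m(\X,\Z)$ be the Stieltjes transform of $\mu_m$ at a fixed $w\in\C_+$. Obtain $\X^L$ by capping the singular values of $\X$ at $\sqrt L$, and $\Z'$ by capping those of $\Z$ at $3$. By (\ref{eq:ui}) and Mirsky's inequality, replacing $\Z$ by $\Z'$ changes $B_m$ by $o(1)$ in probability, for any signal.

Let $z=\sqrt w\in\C_+$ and $\bm G=(z-\bm D)^{-1}$, where $\bm D$ is the symmetric dilation of $\X+\Z'$, of size $m+n$. Partition $\R^{m+n}$ into the span of the capped left and right singular vectors of $\X$ and its orthogonal complement. Then $\norm{\bm D_{12}}_2\le3$, and $\norm{(z-\bm D_{11})^{-1}}_2=O(L^{-1/2})$ as $L\to\infty$. Also, $\bm G$ and $(z-\bm D_{22})^{-1}$ have norm at most $1/\im z$. The first block row of $(z-\bm D)\bm G=\bm I$ shows that the first block row of $\bm G$ is $O(L^{-1/2})$. The second then gives
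\[
\norm{\bm G-\bm 0\oplus(z-\bm D_{22})^{-1}}_2=O(L^{-1/2}).
\]
The same estimate holds for $\X^L$, with the same $\bm D_{22}$. Since $\operatorname{tr}\bm G=2zmB_m+(m-n)/z$, we obtain $B_m(\X,\Z')-B_m(\X^L,\Z')=O(L^{-1/2})$, uniformly in $m$.

By Proposition~\ref{pro:ds}, $B_m(\X^L,\Z)$ converges to a limit $B^L$. It follows that $B^L$ has a limit $B$ as $L\to\infty$, and that $B_m(\X,\Z)\to B$ in probability. Thus $\mu_m$ converges vaguely to a measure $\mu_\nu$ of mass at most $\beta$ with Stieltjes transform $B$. Weyl's inequality gives $\mu_\nu([0,4])\ge b>0$.

\emph{Identification.} We have $\im B<0$ and $\im(wB)\le0$. Hence both factors of $u$ in (\ref{eq:ds}) lie in $\C_+$, and $u\notin[0,\infty)$. The functions $g$ of the capped measures converge locally uniformly off $[0,\infty)$, so (\ref{eq:ds}) holds for $B$. Its first equation reads $q/u=B/(1-B)$. The right side has negative imaginary part and the left side is the Stieltjes transform of a positive measure, so $u\in\C_+$. Also $B=q/(u+q)$. The second equation now reads $w(1-B)=u+p$. This gives $W(u)=w$, and it gives $I_1<1$ by (\ref{eq:lin}). So $u$ is the unique root described in Lemma~\ref{lem:law}. Substitution yields $wB=q+pq/u$ and $C=pq/u$.

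\emph{Bounds and continuity.} The first bound in (\ref{eq:key}) is contained in (\ref{eq:dom}). The Cauchy--Schwarz inequality gives $|p|^2\le\tilde a$ and $|q|^2\le\tilde b$, so $|C|\le1$ by (\ref{eq:dom}). The identity $(wB)^2+\gamma wB=wC$ gives the last bound. Hence $\mu_\nu$ has a locally bounded density on $(0,\infty)$. Letting $w\to0$ along the imaginary axis in the same identity shows that there is no atom at $0$. Finally, $B_m\to B$ holds along every sequence with $\nu_{\X}\to\nu$, so a diagonal argument shows that $B$ is continuous in $\nu$. Stieltjes transforms of bounded mass are locally equicontinuous in $w$, which gives joint continuity.\qed

\subsection{Contour integrals}

The functions $B$, $C$ and $u$ extend analytically to $\C\setminus[0,\infty)$ and are real on the negative axis. There $u<0$ by (\ref{eq:ds}). Differentiating $W(u(w))=w$ shows that $W'(u(w))\ne0$. By the implicit function theorem and Lemma~\ref{lem:law}, $u(w)$ therefore depends smoothly on the parameters that we vary below.

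Put
\begin{equation}\label{eq:A}
A=wB-2C=q-\frac{pq}{u},\qquad
J(w,\nu)=\beta-\frac1\pi\im\int_{-2}^wA\,dz,\qquad M(w,\nu)=-\frac1\pi\im\int_{-2}^wB\,dz ,
\end{equation}
where the paths run through $\C_+$. Since $A$ is locally bounded by (\ref{eq:key}), dominated convergence shows that $J$ extends to a jointly continuous function on $\overline{\C}_+\times\M$. At $w=t>0$, Stieltjes inversion shows that it agrees with (\ref{eq:J}). For $\epsilon>0$,
\begin{equation}\label{eq:M}
M(t+i\epsilon,\nu)=\int\Bigl(\frac12+\frac1\pi\arctan\frac{t-s}\epsilon\Bigr)d\mu_\nu(s).
\end{equation}
The measure $\mu_\nu$ has no atoms and is vaguely continuous in $\nu$. So $M$ also extends continuously to $\overline{\C}_+\times\M$, with $M(t,\nu)=\mu_\nu([0,t])$ for real $t$.

\section{Proof of Theorem~\ref{th:limit}}\label{ap:limit}

We begin with hard thresholding. Let $\bm R=\Y-\H_t(\Y)$, so that the error is $\Z-\bm R$. By Lemma~\ref{lem:law},
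\begin{equation}\label{eq:R2}
\frac1m\norm{\bm R}_F^2\to\int_0^ts\,d\mu_\nu(s)=-\frac1\pi\im\int_{-2}^tzB\,dz
\end{equation}
in probability. We obtain $\langle\Z,\bm R\rangle$ as a derivative, using the convexity device known as Griffiths' lemma. By the Eckart--Young theorem \cite{ey},
\[
T_m(\tau):=\frac1m\sum_{i=1}^n\min\{\sigma_i(\X+\tau\Z)^2,t\}=\frac1m\min_{\bm V}\bigl\{\norm{\X+\tau\Z-\bm V}_F^2+t\rank\bm V\bigr\}.
\]
At $\tau=1$ the minimum is attained by $\bm V=\H_t(\Y)$.. Hence, for all real $s$,
\begin{equation}\label{eq:semi}
T_m(1+s)\le T_m(1)+\frac{2s}m\langle\Z,\bm R\rangle+\frac{s^2}m\norm{\Z}_F^2 .
\end{equation}

Put $v=\tau^2$ and apply Lemma~\ref{lem:law} to $\X/\tau$. The limiting transform for $\X+\tau\Z$ is parametrized by
\[
w=\frac{(u+vp)(u+vq)}u,\qquad B=\frac q{u+vq},\qquad C=wB^2+\gamma B=\frac{pq}u ,
\]
and $|C|\le1/v$. Regarded as functions of $(u,v)$, these satisfy $B_uw_v-B_vw_u=C_u$. To check this, multiply by $(1+vq/u)^2$ and compare the coefficients of $1$, $v$ and $v^2$, using $p'=q'$. In the variables $(w,v)$, the identity reads $\partial_vB=-\partial_wC$.

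Now $T_m(\tau)$ converges in probability to
\[
T(\tau)=\beta t+\frac1\pi\im\int_{-2}^t(t-z)B\,dz .
\]
Take the upper semicircle as the path. On it, $(t-z)\partial_zC$ is bounded uniformly for $v$ near $1$, by Cauchy's estimate. We may therefore differentiate under the integral and integrate by parts, which gives $T'(1)=-\frac2\pi\im\int_{-2}^tC\,dz$. In (\ref{eq:semi}), let $m\to\infty$ and then let $s\to0$ from both sides. We obtain
\begin{equation}\label{eq:ZR}
\frac1m\langle\Z,\bm R\rangle\to-\frac1\pi\im\int_{-2}^tC\,dz
\end{equation}
in probability. By (\ref{eq:R2}), (\ref{eq:ZR}) and (\ref{eq:A}), $\norm{\Z-\bm R}_F^2/m\to J(t,\nu)$ in probability. This loss is at most $2\norm{\Z}_F^2/m+2t$. It is thus uniformly integrable, and its expectation converges as well.

For the TSVD, choose $t$ with $\mu_\nu([0,t])=\beta-\kappa$. Then $\H_t(\Y)$ has rank $k+o(m)$ in probability, so it differs from $\P_k(\Y)$ in $o(m)$ singular triplets. Each of these either has $\sigma_i(\Y)^2\le t$, or has index $i>k\ge r$ and hence $\sigma_i(\Y)\le\sigma_{i-r}(\Z)$. By (\ref{eq:ui}), $\norm{\P_k(\Y)-\H_t(\Y)}_F^2/m\to0$ in probability, so the two losses have the same limit. Uniform integrability follows from $\norm{\P_k(\Y)-\X}_F\le2\norm{\Z}_F$.\qed

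\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

By Theorem~\ref{th:limit} and compactness, it suffices to show that each of $J(t,\cdot)$ and $J_\kappa$ attains its maximum over $\M$ at a flat spectrum. We first move the cutoff off the real axis, which makes both functionals differentiable.

Fix a small $\epsilon>0$. For hard thresholding, put $t_\epsilon(\nu)=t$. For the TSVD, define $t_\epsilon(\nu)$ as the solution $t$ of
\begin{equation}\label{eq:teps}
M(t+i\epsilon,\nu)=(1-\epsilon)(\beta-\kappa).
\end{equation}
By (\ref{eq:M}), the left side has a positive derivative in $t$. It is at most $\epsilon/\pi$ at $t=-1$, and at least $b(1-\epsilon/\pi)$ at $t=5$. So $t_\epsilon(\nu)\in[-1,5]$ is well defined and continuous in $\nu$. In both cases, let
\[
F_\epsilon(\nu)=J\bigl(t_\epsilon(\nu)+i\epsilon,\nu\bigr).
\]

\begin{lemma}\label{lem:point}
Every maximizer of $F_\epsilon$ over $\M$ is a flat spectrum.
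\end{lemma}

Maximizers exist by continuity; write one as $\rho\delta_{y_\epsilon}$. Suppose that $\epsilon\to0$ and $\nu_\epsilon\to\nu$. By joint continuity of $J$ and $M$, $F_\epsilon(\nu_\epsilon)$ tends to $J(t,\nu)$ in the first case. In the second case it tends to $J_\kappa(\nu)$, because every limit point of $t_\epsilon(\nu_\epsilon)$ solves $\mu_\nu([0,t])=\beta-\kappa$. Choose a sequence $\epsilon\to0$ along which $y_\epsilon\to y^*\in[0,\infty]$. Passing to the limit in $F_\epsilon(\nu)\le F_\epsilon(\rho\delta_{y_\epsilon})$, for each fixed $\nu$, shows that $\rho\delta_{y^*}$ is a maximizer of the original functional. This proves the theorem.\qed

\subsection{Proof of Lemma~\ref{lem:point}}

Let $\nu$ be a maximizer, and put $w=t_\epsilon(\nu)+i\epsilon$ and $\zeta=u(w)=\xi+i\eta$, where $\eta>0$. For $x\ge0$ define
\[
e(x)=|\zeta-x|^2,\qquad\theta_x=\pi-\arg(\zeta-x),\qquad\theta_\infty=0 .
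\]
Then $x=\xi+\eta\cot\theta_x$ and $d\theta_x/dx=-\eta/e(x)$. The map $x\mapsto\theta_x$ is a decreasing homeomorphism from $[0,\infty]$ onto $[0,\theta_0]$, and $\theta_0<\pi$.

\emph{Step 1: the first variation.} Regard $W$, $B$ and $A$ as the rational functions of $u$ and $\ell=ug$ given by (\ref{eq:W}), Lemma~\ref{lem:law} and (\ref{eq:A}). Then $W_u=1-pq/u^2$ and $W_\ell=2+(p+q)/u$, and direct calculation gives
\[
B_\ell W_u-B_uW_\ell=\frac1u,\qquad A_\ell W_u-A_uW_\ell=\frac Qu,\qquad Q:=u-p-q-\frac{3pq}u .
\]
Vary $\nu$ along $(1-s)\nu+s\rho\delta_y$, and denote the derivative at $s=0$ by a dot. At fixed $u$ we have $\dot\ell=u\dot g$, where $\dot g=\rho/(u-y)-g$. Differentiating $W=z$ at fixed $z$ therefore gives
\[
\dot B(z)=\dot g(u)\,u'(z),\qquad\dot A(z)=Q(u)\,\dot g(u)\,u'(z),\qquad u=u(z).
\]
We integrate from $-2$ to $w$ and change variables to $u$. With $w$ held fixed, the derivatives of $M$ and $J$ are the integrals against $\rho\delta_y-\nu$ of the functions $\theta_x/\pi$ and $\varphi(x)/\pi$, where
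\[
\varphi(y)=-\im\int_{u(-2)}^\zeta\frac{Q(u)}{u-y}\,du,\qquad\varphi(\infty)=0 .
\]
For the TSVD, $w$ also moves according to (\ref{eq:teps}). This adds to $\dot J$ a multiple of $\dot M$, with a coefficient independent of $y$. In both cases, maximality thus gives a real $\lambda$ such that
\[
\int(\varphi(x)-\lambda\theta_x)\,d(\rho\delta_y-\nu)(x)\le0\quad\text{for all }y\in[0,\infty].
\]
Consequently,
\begin{equation}\label{eq:foc}
\text{every point of $\supp\nu$ maximizes $\varphi(y)-\lambda\theta_y$ over $[0,\infty]$.}
\end{equation}

\emph{Step 2: the first variation as a function of the angle.} Write $F[x_1,x_2]$ for the divided difference of $F$, interpreted as a derivative when $x_1=x_2$. Define the linear functional
\[
\L[F]=3ab\,F(0)+\int(2x+3a+3b)F(x)\,d\nu(x)+3\iint(xF)[x_1,x_2]\,d\nu(x_1)\,d\nu(x_2).
\]
Here and below, integrals are over the finite part of the support. Expanding $Q$, and using $(x/(u-x))[x_1,x_2]=u/((u-x_1)(u-x_2))$, we find
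\[
Q(u)=u+\text{(a real constant)}-\L\Bigl[\frac1{u-x}\Bigr].
\]
Let $h(s)=s\cot s$ on $(-\pi,\pi)$, and write $\theta=\theta_y$. Then
\begin{align*}
-\im\int_{u(-2)}^\zeta\frac{u\,du}{u-y}&=-\eta+y\theta=-\eta+\xi\theta+\eta h(\theta),\\
-\im\int_{u(-2)}^\zeta\frac{du}{(u-x)(u-y)}&=\frac{\theta-\theta_x}{y-x}=-\frac{(x-\xi)(\theta-\theta_x)+\eta\,h(\theta-\theta_x)}{e(x)} .
\end{align*}
The last equality uses $y-x=-\eta\sin(\theta-\theta_x)/(\sin\theta\sin\theta_x)$ and the addition formula for $\sin((\theta-\theta_x)+\theta_x)$. It follows that
\begin{equation}\label{eq:phi}
\psi(\theta):=\varphi(y)-\lambda\theta=\text{(an affine function of $\theta$)}+\eta\Bigl(h(\theta)+\L\Bigl[\frac{h(\theta-\theta_x)}{e(x)}\Bigr]\Bigr).
\end{equation}
Since $|\theta-\theta_x|\le\theta_0<\pi$, all integrands and their $\theta$-derivatives are bounded. So $\psi$ is smooth on $[0,\theta_0]$, and we may differentiate inside $\L$.

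\emph{Step 3: the two ends of the support.} Let $\theta'$ and $\theta''$ be the smallest and largest values of $\theta_x$ on $\supp\nu$, and suppose that $\theta'<\theta''$. By (\ref{eq:foc}), $\psi'(\theta')\le0\le\psi'(\theta'')$. This holds also if $\theta'=0$ or $\theta''=\theta_0$. Put $K=-h''$ and
\begin{equation}\label{eq:f}
f(x)=\int_{\theta'}^{\theta''}K(\theta-\theta_x)\,d\theta,\qquad x\in[0,\infty].
\end{equation}
Then (\ref{eq:phi}) gives
\begin{equation}\label{eq:contra}
f(\infty)+\L[f/e]=\frac{\psi'(\theta')-\psi'(\theta'')}\eta\le0 .
\end{equation}
The function $f$ is positive, so only the double integral in $\L$ can be negative. The next lemma controls it pointwise.

\begin{lemma}\label{lem:kernel}
The function $f$ is positive on $[0,\infty]$. Let $x_1,x_2$ be finite with $\theta_{x_1},\theta_{x_2}\in[\theta',\theta'']$, and write $e_j=e(x_j)$ and $f_j=f(x_j)$. Then
\begin{equation}\label{eq:kernel}
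3e_1e_2\,(xf/e)[x_1,x_2]\ge-(x_1+|\zeta|)(x_2+|\zeta|)f(\infty)-x_1(x_2+|\zeta|)f_1-x_2(x_1+|\zeta|)f_2 .
\end{equation}
\end{lemma}

Let $\Lambda=\int(x+|\zeta|)e(x)^{-1}d\nu(x)$ and $S=\int xf(x)e(x)^{-1}d\nu(x)\ge0$. By (\ref{eq:key}), $0\le\Lambda<1$. Divide (\ref{eq:kernel}) by $e_1e_2$ and integrate. This shows that the last term of $\L[f/e]$ is at least $-\Lambda^2f(\infty)-2\Lambda S$. The other terms sum to at least $2S$. Hence
\[
f(\infty)+\L[f/e]\ge(1-\Lambda^2)f(\infty)+2(1-\Lambda)S>0,
\]
which contradicts (\ref{eq:contra}). Therefore $\theta'=\theta''$, and $\nu$ is flat.\qed

\subsection{Proof of Lemma~\ref{lem:kernel}}

\emph{Properties of $K$.} The function $h$ is even, and all its Taylor coefficients of positive even order are negative. So
\[
K(s)=\frac{2(\sin s-s\cos s)}{\sin^3s}
\]
is even and positive, and it increases on $[0,\pi)$. In particular $f>0$. We also have
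\begin{equation}\label{eq:logK}
K'(s)/K(s)\le2\tan(s/2),\qquad0<s<\pi .
\end{equation}
Indeed, after clearing denominators, (\ref{eq:logK}) says that $(2+\cos s)\sin s-s(1+2\cos s)\ge0$. This expression vanishes at $0$ and has derivative $2(s-\sin s)\sin s\ge0$.

\emph{Properties of $f$.} The function $H(s)=\int_0^sK$ is odd, and it is convex on $[0,\pi)$, hence superadditive there. For $\theta_x\in[\theta',\theta'']$ this gives
\begin{equation}\label{eq:fmax}
f(x)=H(\theta''-\theta_x)+H(\theta_x-\theta')\le H(\theta''-\theta')\le H(\theta'')-H(\theta')=f(\infty).
\end{equation}
Next, for $\theta\ge0$, the logarithmic derivative of $K(\theta_x-\theta)$ with respect to $\theta_x$ is at most $2\tan(\theta_x/2)$. This follows from (\ref{eq:logK}) if $\theta_x>\theta$, and the derivative is nonpositive otherwise. Integrating in $\theta$, we find that
\begin{equation}\label{eq:mono}
f(x)\cos^4(\theta_x/2)\ \text{ is nondecreasing in }x .
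\end{equation}
Since $2\tan(\theta_x/2)\,\eta/e=2(1-\cos\theta_x)/\sqrt e=2/\sqrt e-e'/e$, an equivalent statement is
\begin{equation}\label{eq:logf}
\bigl(\log(f/e)\bigr)'\ge-2/\sqrt e .
\end{equation}

Both sides of (\ref{eq:kernel}) are homogeneous of degree two in $(x_1,x_2,\zeta)$. We may therefore assume that $|\zeta|=1$, so that $e(x)=x^2-2\xi x+1$. By symmetry and continuity, we may also assume that $x_1>x_2$.

\emph{First comparison.} Let $\Psi(x)=x(x-2\xi+1/x_1)$. Then $\Psi(x_1)=e_1$ and $\Psi(x_2)=e_2-(x_1-x_2)/x_1$. We claim that
\begin{equation}\label{eq:c1}
f_1\ge f_2\,\Psi(x_2)/e_2 .
\end{equation}
This is trivial if $\Psi(x_2)\le0$. Otherwise both factors of $\Psi$ are positive on $[x_2,x_1]$, and on that interval
\[
\frac{\Psi'}\Psi=\frac1x+\frac1{x-2\xi+1/x_1}\ge\frac1x+\frac xe\ge\frac2{\sqrt e}.
\]
By (\ref{eq:logf}), $\Psi f/e$ is nondecreasing there, which proves (\ref{eq:c1}). Now $x_1e_2-x_2e_1=(x_1-x_2)(1-x_1x_2)$, so (\ref{eq:c1}) yields
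\begin{equation}\label{eq:c1b}
e_1e_2\,(xf/e)[x_1,x_2]=\frac{x_1e_2f_1-x_2e_1f_2}{x_1-x_2}\ge-x_1x_2f_2 .
\end{equation}

\emph{Second comparison.} We claim that
\begin{equation}\label{eq:c2}
(x_2+1)f_1\ge(x_2-1)f_2 .
\end{equation}
This is trivial if $x_2\le1$. If $x_2>1$, then $\theta_{x_2}<\pi/2$. Moreover, $x_2\sin\theta_{x_2}$ is the distance from the origin to the line through $x_2$ and $\zeta$, so it is at most $1$. By (\ref{eq:mono}),
\[
\frac{f_1}{f_2}\ge\cos^4\frac{\theta_{x_2}}2\ge\cos^2\theta_{x_2}\ge1-\frac1{x_2^2}\ge\frac{x_2-1}{x_2+1}.
\]

Finally, (\ref{eq:fmax}) and (\ref{eq:c2}) give
\[
(x_1+1)(x_2+1)f(\infty)+x_1(x_2+1)f_1+x_2(x_1+1)f_2\ge(3x_1x_2+2x_2+1)f_2\ge3x_1x_2f_2 .
\]
Together with (\ref{eq:c1b}), this proves (\ref{eq:kernel}).\qed

\section{Proof of Theorem~\ref{th:flat} and the corollaries}\label{ap:flat}

We evaluate the integrals (\ref{eq:A}) in the variable $u$. Put $\ell=ug$, $N=p+q$ and $\Pi=ab\ell+(a+b)\ell^2/2+\ell^3/3$. Then
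\[
w=u+N+C,\qquad A=\frac{N-\gamma}2-C,\qquad dN=2\,d\ell,\qquad d\Pi=pq\,d\ell .
\]
For every $\nu$, differentiation verifies the identities
\begin{align}
B\,dw&=dC+\frac qu\,du-\gamma\,d\log\Bigl(1+\frac qu\Bigr),\label{eq:dB}\\
A\,dw&=d\Bigl(\frac{N^2}4+\frac{NC-C^2}2-\frac{3\Pi}u-\frac{\gamma w}2\Bigr)+\Bigl(\frac N2-C-\frac{3\Pi}{u^2}\Bigr)du .\label{eq:dA}
\end{align}
Here $1+q/u=1/(1-B)$ is positive at $w=-2$ and lies in the lower half-plane for $w\in\C_+$.

Now let $\nu=\rho\delta_y$. The function $u(w)$ is algebraic and bounded near $t$, so it has a limit $\zeta$ there. This limit is not one of the poles $0$ and $y$ of $W$. For $x\in\{0,y\}$ we have $-\im\int_{u(-2)}^\zeta du/(u-x)=\theta_x$, so (\ref{eq:dB}) gives (\ref{eq:flatM}). Using $ug=\rho+yg$, the coefficient of $du$ in (\ref{eq:dA}) equals
\[
\frac{1+\beta}2+\frac{ab}u\Bigl(\frac{3\rho}y-1\Bigr)+\Bigl(y-a-b-\rho-\frac{3ab}y\Bigr)g-\Bigl(y+\rho+\frac32(a+b)\Bigr)g^2-yg^3 .
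\]
The second and third terms produce the two angles in (\ref{eq:flatJ}). The functions $g^2$ and $g^3$ have primitives $-\rho g$ and $-\rho g^2/2$. Hence the remaining terms, together with the exact differential in (\ref{eq:dA}), have primitive $\Phi-\gamma w/2$. Since $w$ is real at both ends of the path, (\ref{eq:flatJ}) follows.\qed

\subsection{Proof of Corollary~\ref{cor:gap}}

Let $u_0$ be any separating point. By (\ref{eq:lin}), $t_0=W(u_0)>0$ and $1+q(u_0)/u_0>0$. For small $\epsilon>0$, the point $u_0+i\epsilon$ has $\im W>0$ and $I_1<1$, so it equals $u(W(u_0+i\epsilon))$ by Lemma~\ref{lem:law}. By continuity, $M(t_0,\nu)$ and $J(t_0,\nu)$ are obtained by integrating (\ref{eq:dB}) and (\ref{eq:dA}) through $\C_+$ from $u(-2)$ to $u_0$. The exact differentials have real integrals.

If $u_0$ lies below $\supp\nu$, the only singularity passed is a simple pole at $u=0$, and $-\frac1\pi\im\int$ equals its residue. The residue is $b$ in (\ref{eq:dB}) and $-ab-3ab\,g(0)$ in (\ref{eq:dA}). Thus $\mu_\nu([0,t_0])=\beta-\rho$, and
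\[
J_\rho(\nu)=J(t_0,\nu)=\beta-ab+3ab\int\frac{d\nu(x)}x .
\]
This is (\ref{eq:gap}).\qed

\subsection{Proof of Corollary~\ref{cor:small}}

Fix $\epsilon\in(0,1)$ and let $\nu=\rho\delta_y$. As $\rho\to0$, the separation condition tends to $u_0>\sqrt\beta$, uniformly over $|y-u_0|\ge\epsilon$ for fixed $u_0$.

Suppose first that $y\ge\sqrt\beta+2\epsilon$. For small $\rho$, the point $\sqrt\beta+\epsilon$ is separating, and Corollary~\ref{cor:gap} gives $J_\rho(\nu)/\rho=1+\beta-\rho+3ab/y$. The maximum over this range of $y$ tends to $1+\beta+3\beta/(\sqrt\beta+2\epsilon)$.

Suppose next that $0<y\le\sqrt\beta+2\epsilon$. For small $\rho$, the point $u_0=\sqrt\beta+3\epsilon$ is separating. At $t_0=W(u_0)$, Theorem~\ref{th:flat} applies with $\zeta=u_0$ and $\theta_0=\theta_y=\pi$. It gives $\mu_\nu([0,t_0])=\beta$ and $J(t_0,\nu)=\rho y$. Since $A=2q-wB$ and $\im q\le0$ on $\C_+$, we have
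\[
J(t_0,\nu)-J(t,\nu)\ge-\int_t^{t_0}s\,d\mu_\nu(s)\qquad(0<t\le t_0).
\]
Choosing $t$ with $\mu_\nu((t,t_0])=\rho$, we obtain $J_\rho(\nu)/\rho\le y+t_0$. As $\rho\to0$, $t_0$ tends to $(u_0+1)(u_0+\beta)/u_0=(1+\sqrt\beta)^2+O(\epsilon)$, uniformly in $y$. So on this range, and at $y=0$ by continuity, $J_\rho(\nu)/\rho\le1+\beta+3\sqrt\beta+O(\epsilon)+o(1)$. The corollary follows from Theorem~\ref{th:main} on letting $\epsilon\to0$.\qed

\end{document}
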